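# The Margin Capacity of Deep Tree Ensembles in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the learning guarantee of multi-class deep boosting can be improved for axis-parallel decision trees, when the dimension $d\ge2$ and the number of classes are fixed. For trees with $n>d$ leaves and margin $\rho$, that guarantee assigns an ensemble a capacity of order $n/\rho^2$, up to a logarithm of the sample size. We show that this capacity is attained whenever $\rho\ge(\log n)^{-(d-1)/2}$, even in the plane, and that it becomes nearly linear in $1/\rho$ at smaller margins. In the plane, we determine the capacity up to a constant factor at every margin. For $d\ge3$, our bounds match outside a window below the transition, and differ by at most $O((\log\log n)^{(d-1)/2})$ inside it. We deduce a multi-class margin bound in terms of the mixture-weighted average tree size, which is optimal wherever the capacity bounds match.

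## 1 Introduction

Margin bounds for an ensemble typically divide the complexity of the base family by the margin [Koltchinskii and Panchenko, 2002]. Deep boosting [Cortes et al., 2014] refines them by charging each base classifier for the complexity of its own sub-family. Kuznetsov, Mohri, and Syed [2014] extended this guarantee to the multi-class setting and applied it to decision trees. For trees with $n$ leaves and a sample of size $m$, their Theorem 1 and Eq. (13) give a complexity term of order

$$\sqrt{\frac{n\log m}{\rho^2m}}.\tag{1}$$

There are two reasons to ask whether (1) is tight. The quadratic dependency on $1/\rho$ is necessary for some base families of large VC-dimension [da Cunha et al., 2026]. Yet it is never tight for a fixed VC class as $\rho\to0$ [Alon et al., 2021]. Deep boosting falls between these cases, since the input space is fixed while the trees grow. The question is thus how large the trees must be for their ensembles to have the capacity that (1) assigns to them.

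The closest earlier work is that of da Cunha et al. [2026] on stumps and boxes. They show that the number of points that ensembles of boxes shatter with margin $\rho$ lies between $\rho^{-1}\log^{(d-1)/2}(1/\rho)$ and $\rho^{-1}\log^{d-1/2}(1/\rho)$, up to constants. Taking disjoint copies, and writing a tree as a sum of boxes, gives for trees the bounds

$$\frac n\rho\log^{(d-1)/2}\frac1\rho\qquad\text{and}\qquad\frac n\rho\log^{d-1/2}\frac n\rho.$$

The upper bound rests on the discrepancy bound for boxes of Nikolov [2017], which is now known to be sharp [Wei, 2026, Wengiel, 2026, Lei, 2026]. These estimates leave open whether large trees gain anything over $n$ separate copies of small ones. We show that they do: the gain is a factor of order $(\log n)^{(d-1)/2}$, up to powers of $\log(2/\rho)$, until the capacity saturates at $n/\rho^2$.

In Section 2, we state our capacity bounds and the resulting learning guarantee. In Section 3, we prove the upper bound, using the disjointness of the leaves of a tree. In Section 4, we prove the lower bound, by combining trees whose leaves have different aspect ratios.

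## 2 Learning guarantees for convex ensembles of decision trees

Fix $d\ge2$. Unless stated otherwise, the symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide constants depending only on $d$. Let $\mathcal T_n$ be the family of functions $\mathbb R^d\to[-1,1]$ computed by trees with at most $n$ leaves and questions $x_j\le\theta$.

A family $F$ *$t$-shatters* points $x_1,\dots,x_N$ if there are levels $z_i$ such that each $\sigma\in\{\pm1\}^N$ admits $f\in F$ with $\sigma_i(f(x_i)-z_i)\ge t$ for all $i$. The largest such $N$ is denoted by $\operatorname{fat}(F,t)$. If $F$ is convex and symmetric, we may take $z_i=0$, by replacing $f_\sigma$ with $(f_\sigma-f_{-\sigma})/2$. We define the *capacity* by

$$V(n,\rho)=\operatorname{fat}(\operatorname{conv}(\mathcal T_n),\rho).$$

By the minimax theorem, this is the $\rho$-VC dimension of trees in the sense of Alon et al. [2021]. Let

$$L=\log\frac n\rho,\qquad \Delta=\log\Big(2+\frac1{\rho^2L^{d-1}}\Big),\qquad W=\frac n\rho L^{(d-1)/2}\Delta^{d/2}.$$

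Set $W^+=W$ for $d=2$, and $W^+=W\big(1+\frac{\log L}{\Delta}\big)^{(d-1)/2}$ for $d\ge3$. Finally, let

$$\Gamma(n,\rho)=\min\{n/\rho^2,W\},\qquad\Gamma^+(n,\rho)=\min\{n/\rho^2,W^+\}.$$

**Theorem 1.** *For all $n\ge d+1$ and $0<\rho\le1$,*

$$\Gamma(n,\rho)\lesssim V(n,\rho)\lesssim\Gamma^+(n,\rho).$$

The two sides coincide in the plane. In every dimension, and for any fixed $\eta>0$, the theorem gives

$$V(n,\rho)\asymp\begin{cases}\dfrac n{\rho^2}&\text{if }\rho\ge L^{-(d-1)/2},\\[2mm] \dfrac n\rho\Big(\log\dfrac n\rho\Big)^{(d-1)/2}\Big(\log\dfrac2\rho\Big)^{d/2}&\text{if }\rho\le L^{-(d-1)/2-\eta},\end{cases}$$

where the constants in the second case also depend on $\eta$. For $d\ge3$ and margins between these ranges, our bounds differ by a factor $O((\log\log n)^{(d-1)/2})$, which we have not been able to remove.

We now turn to $c\ge2$ classes. A multi-class tree $h$ stores a distribution over the classes at each leaf, and $h(x,y)$ is the probability of $y$ at the leaf of $x$. Let $\mathcal F_n$ be the family of convex combinations $f=\sum_t\alpha_th_t$ in which $h_t$ has $n_t$ leaves and $\sum_t\alpha_tn_t\le n$. The margin of $f$ is

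$$\rho_f(x,y)=f(x,y)-\max_{y'\ne y}f(x,y').$$

We write $R(f)=\Pr[\rho_f(x,y)\le0]$, and $\widehat R_{S,\rho}(f)$ for the fraction of the sample $S$ with margin at most $\rho$.

**Theorem 2.** *Fix $c,d\ge2$, $0<\rho\le1/2$, and $m\ge1$. Let $S$ be an i.i.d. sample of size $m$.*

*(i) For any distribution and $\delta\in(0,1)$, with probability at least $1-\delta$, all $n\ge d+1$ and $f\in\mathcal F_n$ satisfy*

$$R(f)\le\widehat R_{S,\rho}(f)+C_{c,d}\sqrt{\frac{\Gamma^+(n,\rho)}m}+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

*(ii) For each $n\ge d+1$, there is a distribution for which, with probability at least an absolute positive constant, some $f\in\mathcal F_n$ satisfies*

$$R(f)-\widehat R_{S,\rho}(f)\gtrsim\min\Big\{1,\sqrt{\Gamma(n,\rho)/m}\Big\}.$$

The proof is given in Appendix C. When $\rho\ge(\log n)^{-(d-1)/2}$ and $m\ge n/\rho^2$, the factor $\log m$ can be removed from (1), and its order cannot be improved further. For smaller margins, $1/\rho$ improves to $1/\sqrt\rho$, times the logarithmic factors above. In the plane, a capacity of order $n/\rho^2$ is attained exactly when $\log n\gtrsim1/\rho^2$.

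For trees of unequal sizes, the bound of Kuznetsov et al. [2014] depends on $\sum_t\alpha_t\sqrt{n_t}$ and can be the smaller of the two. We make no claim about the optimal dependency on $c$ or $d$.

Our proofs use Dudley's entropy integral, Gaussian concentration, and the following results. Here $C$ is an absolute constant, $\mu$ is a finitely supported probability measure, and $\mathcal N(A,B)$ is the number of translates of $B$ needed to cover $A$.

**(F1)** If $F$ lies in the unit ball of $L_4(\mu)$ and $0<t\le1$, every subset of $F$ that is $t$-separated in $L_2(\mu)$ has log-cardinality at most $C\operatorname{fat}(F,t/C)\log(2/t)$ [Rudelson and Vershynin, 2006, Eq. (2.10)].

**(F2)** If $\operatorname{fat}(F,4t)\le\frac12\operatorname{fat}(F,t)$ for all $t>0$, every subset of $F$ that is $t$-separated in $L_4(\mu)$ has log-cardinality at most $C\operatorname{fat}(F,t/C)$ [ibid., Theorem 1.3 and the $L_p$ version stated after it].

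**(F3)** A symmetric convex body $K$, its polar $K^\circ$, and the Euclidean unit ball $B_2$ satisfy $\log\mathcal N(B_2,tK^\circ)\le C\log\mathcal N(K,(t/C)B_2)$ for all $t>0$ [Artstein et al., 2004].

## 3 Upper bound

### 3.1 Lists and pieces

Let $P$ be a set of $N$ points. A *list* is an ordered subset of $P$. Given an integer $r\ge1$ and lists of total length at most $rN$, a *piece* is either an interval of one list or a set of at most $r$ points. The next lemma is a Gaussian form of the partial coloring method; compare Lovett and Meka [2015].

**Lemma 3.** *Let $H$ be a finite family of functions on $P$. Suppose that each is a combination, with coefficients in $[-1,1]$, of the indicators of at most $q$ disjoint pieces. If $\operatorname{conv}(\pm H)$ $\rho$-shatters $P$, then*

$$\rho N\lesssim\sqrt{qr\log(2|H|)}.\tag{2}$$

*If in addition $H=-H\subseteq\{\pm1\}^P$ has VC-dimension at most $v$, then*

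$$\rho N\lesssim\sqrt{qrv\log\big(2+N/(qr)\big)}.\tag{3}$$

*Proof.* Cut each list into blocks of $2r$ consecutive points, discarding the remainder. There are at most $N/2$ blocks. Let $\Pi$ be the orthogonal projection of $\mathbb R^P$ onto the vectors that sum to zero on every block. Let $w$ be the image under $\Pi$ of a standard Gaussian vector. Since $0\le\Pi_{ii}\le1$,

$$\mathbb E\|w\|_1=\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge\sqrt{2/\pi}\operatorname{tr}\Pi\gtrsim N.$$

Shattering, applied to the signs of $w$, gives $\rho\|w\|_1\le\max_{h\in H}|\langle w,h\rangle|$.

Each piece consists of whole blocks and at most $4r$ other points. Thus $\langle w,h\rangle$ has variance $\|\Pi h\|_2^2\le4qr$, and the Gaussian maximal inequality gives (2).

For (3), the packing bound of Haussler [1995] shows that $H$ has Euclidean entropy $O(v\log(2+\sqrt N/t))$ at scale $t$. The same holds for $\Pi H$, whose diameter is at most $4\sqrt{qr}$. Dudley's integral up to this diameter gives (3). ∎

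A range tree splits each leaf into $O(\log^{d-1}N)$ pieces. The key step is that lists of the same total length, up to a constant, allow far fewer pieces on average over the leaves.

**Lemma 4.** *Let $P\subset\mathbb R^d$ have $N\ge n$ points, and let $\lambda\ge\log_2(2N)$ be an integer. There are $r\asymp\lambda^{d-1}$ and lists of total length at most $rN$ such that the partition of $P$ by any tree with at most $n$ leaves can be refined into at most $q$ pieces, where*

$$q\lesssim n\log^{d-1}(2\lambda N/n).$$

*For $d=2$, one can achieve $q\lesssim n\log(2+N/(n\lambda))$.*

The proof is given in Appendix A.

### 3.2 Proof of the upper bound in Theorem 1

The family $H$ of trees in $\mathcal T_n$ with leaf values $\pm1$ has the same convex hull as $\mathcal T_n$. Leboeuf et al. [2020] bound its VC-dimension by $O(n\log n)$. We need the bound $O(n)$, which follows from an elementary count.

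On $N\ge n$ points, remove all splits with an empty side. The labeling is then determined by the ordered binary tree, the feature at each internal node, and the sign and number of points of each leaf. Indeed, these numbers determine each split, starting from the root. There are therefore at most

$$\sum_{k\le n}(8d)^k\binom Nk\le(8deN/n)^n$$

labelings, so the VC-dimension is $O(n)$.

Let $P$ be $\rho$-shattered, with $N\ge n$ points. Applying (3) with singleton pieces, $r=1$, and $q=N$ gives $N\lesssim n/\rho^2$. We can thus apply Lemma 4 with $\lambda\asymp L$, and we may assume $q\ge n$. Then

$$\log\big(2+N/(qr)\big)\lesssim\Delta,\qquad\log(2\lambda N/n)\lesssim\Delta+\log L.$$

Hence $q\lesssim n(\Delta+\log L)^{d-1}$, and $q\lesssim n\Delta$ for $d=2$. Inequality (3) now gives $N\lesssim W^+$. ∎

## 4 Lower bound

### 4.1 A single cell

Let $\psi$ take the values $+1,-1,-1,+1,-1,+1,+1,-1$ on the successive eighths of $(0,1]$. Let $\Psi(t)=8\int_0^t\psi$. This function interpolates linearly the values

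$$0,\ 1,\ 0,\ -1,\ 0,\ -1,\ 0,\ 1,\ 0.$$

It has mean zero and is symmetric about $1/2$, so it is orthogonal to affine functions. Also, $\int_0^1\Psi^2=1/3$. The same pair of functions is used by Wengiel [2026].

An interval of *level* $i$ has the form $I=(j16^{-i},(j+1)16^{-i}]$. Let $\psi_I$ and $\Psi_I$ be the copies of $\psi$ and $\Psi$ on $I$, with the same heights, extended by zero. On each of the 16 children of $I$, the first is constant and the second is affine. Hence both $(\psi_I)$ and $(\Psi_I)$ are orthogonal systems. So are their tensor products $(\psi_R)$ and $(\Psi_R)$, indexed by products $R$ of such intervals, which we call *16-adic boxes*.

**Lemma 5.** *Let $\ell\ge1$ and $Z=\sum_R\gamma_R\Psi_R$, where $R$ ranges over the 16-adic boxes of volume $16^{-\ell}$ in $(0,1]^d$ and the $\gamma_R$ are independent standard Gaussians. There is $b=b(d)>0$ such that, for all $u>0$,*

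$$\mathbb E\exp(-u\max Z)\le\exp\big(-ub\ell^{d/2}+u^2\ell16^{-\ell}\big).$$

This is a form of the sharp small ball estimate for the Brownian sheet. That estimate is due to Talagrand [1994] for $d=2$; see Bilyk et al. [2026] and Wengiel [2026] for $d\ge3$. Appendix B proves the form we need, using a potential that gains at each digit, in the spirit of Wei [2026].

### 4.2 Trees with different aspect ratios

Let $n_0=16^\kappa$ be the largest power of 16 with $(d+1)n_0\le n$. For $\ell\ge1$, write $\kappa=k(\ell+1)+o$ with $0\le o\le\ell$. A *shape* is a vector $s\in\mathbb Z_{\ge0}^d$ with $\sum_js_j=k$. The number of shapes is

$$M_\ell=\binom{k+d-1}{d-1}\asymp\Big(\frac{\ell+\log n}{\ell}\Big)^{d-1}.\tag{4}$$

A shape $s$ partitions the unit cube into $n_0$ *cells*, whose $j$th sides have level

$$p_j(s)=(\ell+1)s_j+o\,1_{j=1}.$$

As in the method of Roth [1954], different aspect ratios will give orthogonal contributions.

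**Proposition 6.** *There are $b_0,D_0>0$, depending only on $d$, with the following property. Let $1\le M\le M_\ell$ and $D=Mn_016^\ell\binom{\ell+d-1}{d-1}$. If $D\ge D_0$, then*

$$V\big(n,\;b_016^{-\ell}\sqrt{\ell/M}\big)\gtrsim D.$$

*Proof.* Choose $M$ shapes. Equip each of their cells with a grid dividing every side into $16^{\ell+1}$ equal parts. Let $H$ consist of the functions

$$h=\sum_{Q\text{ of shape }s}1_{B_Q}$$

on the unit cube. Here $s$ is a chosen shape, and $B_Q$ is a possibly empty box between the lower corner of $Q$ and a grid point $z_Q$ of $Q$. Each $h$ is computed by a tree with at most $(d+1)n_0$ leaves. It therefore suffices to prove the bound for $F=\operatorname{conv}(\pm H)$.

*Step 1: a small ball estimate.* In each cell $Q$ of each chosen shape, take all 16-adic boxes $R\subseteq Q$ of volume $16^{-\ell}/n_0$. The $j$th side of $R$ has level in $[p_j(s),p_j(s)+\ell]$, so $R$ determines $s$. We obtain $D$ orthonormal functions $e_R=|R|^{-1/2}\psi_R$. For $\gamma\in\mathbb R^D$, put

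$$G_\gamma=\sum_R\gamma_Re_R,\qquad\|\gamma\|_H=\max_{h\in H}|\langle h,G_\gamma\rangle|.$$

Suppose that $h$ has shape $s$ and $R$ belongs to a shape $s'\ne s$. Since the two vectors have the same sum, $s'_j>s_j$ for some $j$. The $j$th side of $R$ then lies within one step of the grid of $s$, where $h$ does not depend on $x_j$. Thus $\langle h,e_R\rangle=0$. It follows that

$$\langle h,G_\gamma\rangle=8^{-d}4^{-\ell}n_0^{-1/2}\sum_{Q\text{ of shape }s}Z_Q(z_Q),\tag{5}$$

where $Z_Q$ is the sum of $\gamma_R\Psi_R$ over the boxes taken in $Q$.

The function $Z_Q$ is multi-affine on each grid box, so it is determined by its grid values and attains its maximum at a grid point. Taking all but one of the $B_Q$ empty in (5) shows that $\|\cdot\|_H$ is a norm. Maximizing (5) and averaging over $s$ gives

$$\|\gamma\|_H\ge8^{-d}4^{-\ell}\sqrt{n_0}\cdot\frac1{Mn_0}\sum_{s,Q}\max Z_Q.$$

For a standard Gaussian $\gamma$, the $Mn_0$ maxima are independent copies of the variable in Lemma 5. By Markov's inequality with $u=b\ell^{d/2-1}16^\ell/4$, their average is at most $b\ell^{d/2}/2$ with probability at most $\exp(-b^2Mn_0\ell^{d-1}16^{\ell-1})$. Hence, for some $b_1=b_1(d)>0$,

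$$\Pr[\|\gamma\|_H\le\tau]\le e^{-b_1D},\qquad\text{where }\tau\asymp4^{-\ell}\sqrt{n_0}\,\ell^{d/2}.\tag{6}$$

*Step 2: many separated ensembles.* We pass from (6) to entropy following Kuelbs and Li [1993]. Let $K=\{(\langle f,e_R\rangle)_R:f\in F\}$, so that $K^\circ$ is the unit ball of $\|\cdot\|_H$. Put

$$\varepsilon=\frac{\tau}{2\sqrt D}\asymp16^{-\ell}\sqrt{\ell/M}.$$

By Anderson's inequality, no translate of $\tau K^\circ$ has larger Gaussian measure than $\tau K^\circ$. The ball $2\sqrt DB_2$ has measure at least $3/4$. Thus $\mathcal N(B_2,\varepsilon K^\circ)\ge\frac34e^{b_1D}$.

For $D_0$ large enough, (F3) and Bessel's inequality yield $e^{b_2D}$ functions in $F$ that are $b_2\varepsilon$-separated in $L_2$, where $b_2=b_2(d)\in(0,1)$. All functions in $F$ are constant on the boxes of one finite grid, so Lebesgue measure can be replaced by a finitely supported measure $\mu$.

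*Step 3: an upper bound at every scale.* Let $P$ be any finite subset of the cube. In each cell, consider all products of dyadic subintervals of its first $d-1$ sides, down to the grid step. For each product, list the points of the cell that project into it, ordered by their last coordinate.

These lists satisfy the hypothesis of Lemma 3 with $r\lesssim M\ell^{d-1}$ and $q\lesssim n_0\ell^{d-1}$. Also, $\log|H|\lesssim\log M+n_0\ell\lesssim n_0\ell$. By (2),

$$\operatorname{fat}(F,t)\le\Lambda/t\quad\text{for all }t>0,\qquad\text{where }\Lambda\asymp n_0\sqrt M\ell^{d-1/2}\asymp\varepsilon D.$$

Take the product of $F$ with the $\ell_1$-ball of radius $\Lambda$ on a disjoint countable domain. Its fat-shattering dimension lies between $\lfloor\Lambda/t\rfloor$ and $2\lfloor\Lambda/t\rfloor$, so (F2) applies to it. Consequently, $F$ is covered by $\exp(O(\varepsilon D/t))$ balls of radius $t$ in $L_4(\mu)$.

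*Step 4: localization.* Choose $A=A(d)\ge1$ so large that at most $e^{b_2D/2}$ balls of radius $A\varepsilon$ suffice. One of them contains at least $e^{b_2D/2}$ of the functions from Step 2. Translate this ball to the origin, divide by $A\varepsilon$, and apply (F1) with $t=b_2/A$. This gives $\operatorname{fat}(F,b_2\varepsilon/C)\gtrsim D$. ∎

### 4.3 Proof of the lower bound in Theorem 1

Since $n$ points on a line give $V(n,\rho)\ge n$, we may assume that $\rho$ is smaller than a constant depending on $d$. Write $\varepsilon(\ell,M)=b_016^{-\ell}\sqrt{\ell/M}$. We will choose $\ell$ and $M$ with

$$\rho\le\varepsilon(\ell,M)\le16\rho.\tag{7}$$

Then $D\ge M16^\ell\gtrsim1/\rho$, so $D\ge D_0$, and Proposition 6 gives

$$V(n,\rho)\gtrsim D\asymp\frac n\rho\sqrt M\,\ell^{d-1/2}.\tag{8}$$

If $\varepsilon(1,M_1)<\rho$, take $\ell=1$ and the largest $M$ with $\varepsilon(1,M)\ge\rho$. Then (7) holds, $M\asymp\rho^{-2}$, and (8) is of order $n/\rho^2$.

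Otherwise, take the largest $\ell$ with $\varepsilon(\ell,M_\ell)\ge\rho$, and let $M=M_\ell$. Since $M_{\ell+1}\le M_\ell$, (7) holds again. By (4),

$$\rho^{-2}\asymp256^\ell\ell^{-d}(\ell+\log n)^{d-1}.$$

This implies $L\asymp\ell+\log n$, and then $\Delta\asymp\log(2+256^\ell\ell^{-d})\asymp\ell$. Thus (8) is of order $(n/\rho)L^{(d-1)/2}\Delta^{d/2}=W$. ∎

## 5 Conclusion

In fixed dimension, the capacity that deep boosting assigns to tree ensembles is attained once $\log n\ge\rho^{-2/(d-1)}$. Well below that size, the dependency of the guarantee on the margin improves by a square root, up to logarithmic factors that we determined. The transition occurs because large trees admit about $(\log n)^{d-1}$ independent aspect ratios. It remains open whether $V\asymp\Gamma$ holds throughout the transition window for $d\ge3$.

## A Proof of Lemma 4

Replace each coordinate by its rank, breaking ties arbitrarily. Every tree partition of $P$ is then induced by at most $n$ disjoint boxes in $\{0,\dots,N-1\}^d$, which we still call leaves.

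### A.1 General dimension

A range tree on $k$ points [Bentley, 1980] provides lists of total length $O(k\log^{d-1}(2k))$ such that the points in any box form a disjoint union of $O(\log^{d-1}(2k))$ intervals of these lists.

Let $\beta=\lceil2\lambda N/n\rceil$ and $a=\lceil\log_\beta N\rceil$. For $s\in\{0,\dots,a\}^d$, a *tile of type $s$* is a product of intervals $[i_j\beta^{s_j},(i_j+1)\beta^{s_j})$. Call a tile *light* if it contains at most $\beta^{3d}$ points of $P$, and *heavy* otherwise.

For fixed $s_1,\dots,s_{d-1}$, any two tiles are nested or disjoint, so the maximal light ones are disjoint. Build a range tree in each of these, for every $s_1,\dots,s_{d-1}$, and build one more on all of $P$. Since $(a+1)\log\beta\lesssim\lambda$, the total length is

$$O\big(N(a+1)^{d-1}\log^{d-1}\beta+N\lambda^{d-1}\big)=O(N\lambda^{d-1}).$$

Assign to a nonempty leaf the type $s$ for which its $j$th side contains more than $\beta^{s_j-1}$ and at most $\beta^{s_j}$ integers. The leaf meets at most $2^d$ tiles of its type. If all of them are light, the local range trees split it into $O(\log^{d-1}\beta)$ pieces.

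It remains to count the other leaves. The leaves of type $s$ meeting a given tile of type $s$ are disjoint and lie in its threefold enlargement. Each has at least $\beta^{-d}$ times the volume of the tile, so there are at most $(3\beta)^d$ of them. There are at most $(a+1)^dN/\beta^{3d}$ heavy tiles. Thus the number of leaves meeting a heavy tile of their own type is at most

$$(3\beta)^d(a+1)^dN\beta^{-3d}\lesssim\lambda^dN\beta^{-2d}\le n\lambda^{-d}.$$

The global range tree splits each of these into $O(\lambda^{d-1})$ pieces, which adds $O(n)$ pieces in total.

### A.2 The plane

Let $k=\lceil N/n\rceil$ and $\ell=\lceil\log_2(2+k/\lambda)\rceil\lesssim\lambda$. Horizontal cuts split the leaves into at most $2n$ rectangles with at most $k$ points each. It suffices to split every such rectangle into $O(\ell)$ pieces, with $\lambda\le r\lesssim\lambda$.

For every vertical dyadic strip of width at most $2^{\ell\lceil\lambda/\ell\rceil}$, list its points by height. These lists have total length $O(N\lambda)$. Call a strip *marked* if its width is a power of $2^\ell$.

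Sweep each marked strip once from each side, using a bucketing scheme like that of Arge et al. [1999]. Keep the points seen so far sorted by height and divided into consecutive buckets, starting with one empty bucket. When a bucket reaches $2k$ points, record it and split it into two buckets of $k$ points. Record the final buckets as well. A sweep over $p$ points makes at most $p/k$ splits, so its records have total size at most $3p$. Every bucket that exists during the sweep is contained in a record.

Halve each record repeatedly by the first coordinate until the parts have at most $\lambda$ points. This takes $O(\ell)$ rounds. List every part from every round by height. The points of a record in any rectangle then form $O(\ell)$ pieces: intervals of these lists, and at most two sets of at most $\lambda$ points. There are $O(\lambda/\ell)$ marked widths, so these lists also have total length $O(N\lambda)$.

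Now take a rectangle with at most $k$ points, and the smallest marked strip of width greater than one that contains it. This strip consists of $2^\ell$ marked substrips. The rectangle splits into a middle part spanning whole substrips and at most two end parts, each touching a side of its substrip. The middle part is a disjoint union of $O(\ell)$ intervals of the dyadic lists.

For an end part, consider the moment when the sweep from that side reaches its other vertical edge. Its points are then consecutive in height among the points seen. They meet at most two buckets, because each bucket has at least $k$ points whenever there is more than one. A horizontal cut therefore splits the end part into at most two rectangles, each with all its points in one record. Each contributes $O(\ell)$ pieces. ∎

## B Proof of Lemma 5

Write points as $(t,y)\in[0,1]\times[0,1]^{d-1}$. Let $Z_i$ be the sum of the terms of $Z$ whose first side has level at least $i$, and define

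$$\Phi_i=16^{-i}\sum_{I\text{ of level }i}\int\max_{t\in\overline I}Z_i(t,y)\,dy.$$

Then $\Phi_{\ell+1}=0$ and $\Phi_0\le\max Z$. Fix $i\le\ell$ and condition on the coefficients of $Z_{i+1}$. On an interval $I$ of level $i$,

$$Z_i(t,y)=Z_{i+1}(t,y)+\Psi_I(t)\xi_I(y),\qquad\xi_I(y)=\sum_J\gamma_{I\times J}\Psi_J(y),$$

where $J$ ranges over the 16-adic boxes of volume $16^{i-\ell}$ in $(0,1]^{d-1}$.

*Expected gain.* Fix $y$, and on the closure of each child of $I$ choose a maximizer of $Z_{i+1}(\cdot,y)$. The function $\Psi_I$ is nonnegative on eight children and nonpositive on the other eight. In each group, $|\Psi_I|\ge1/2$ on four children.

Bound the maximum of $Z_i$ from below by its average over the eight chosen points in the group matching the sign of $\xi_I(y)$, using a fair coin if $\xi_I(y)=0$. Each group is used with probability $1/2$. Hence

$$\mathbb E[\Phi_i\mid Z_{i+1}]\ge\Phi_{i+1}+\frac14\,16^{-i}\sum_I\int\mathbb E|\xi_I(y)|\,dy.$$

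Almost every $y$ lies in exactly $\nu_i=\binom{\ell-i+d-2}{d-2}$ boxes $J$. The variance $v(y)$ of $\xi_I(y)$ thus satisfies $v\le\nu_i$ and $\int v=3^{1-d}\nu_i$. Therefore $\int\sqrt v\ge3^{1-d}\sqrt{\nu_i}$, and the expected gain is at least $b'\sqrt{\nu_i}$ for some $b'=b'(d)>0$.

*Concentration.* Change the coefficients at level $i$ by a vector $\zeta$. By the Cauchy–Schwarz inequality and the orthogonality of the $\Psi_J$, the change in $\Phi_i$ is at most

$$16^{-i}\sum_I\Big\|\sum_J\zeta_{I\times J}\Psi_J\Big\|_{L_1}\le\Big(16^{-i}\,16^{i-\ell}\sum_{I,J}\zeta_{I\times J}^2\Big)^{1/2}=4^{-\ell}\|\zeta\|_2.$$

Gaussian concentration for Lipschitz functions gives

$$\mathbb E[e^{-u\Phi_i}\mid Z_{i+1}]\le\exp\big(-u\Phi_{i+1}-ub'\sqrt{\nu_i}+u^216^{-\ell}/2\big).$$

Apply this for $i=0,\dots,\ell$ in turn. Since $\sum_i\sqrt{\nu_i}\gtrsim\ell^{d/2}$ and $(\ell+1)/2\le\ell$, the lemma follows. ∎

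## C Proof of Theorem 2

### C.1 Upper bound

Let $n'=(2d+1)n$. A real-valued tree restricted to at most $n$ of its leaves, and set to zero elsewhere, belongs to $\mathcal T_{n'}$. To see this, keep only the nodes with selected leaves on both sides. Each resulting region contains one selected leaf, which can be cut out with at most $2d$ more splits.

A tree with $n_t$ leaves is therefore a sum of $\lceil n_t/n\rceil$ members of $\mathcal T_{n'}$. For $f\in\mathcal F_n$ we have $\sum_t\alpha_t\lceil n_t/n\rceil\le2$. Thus, for all classes $a,a'$,

$$f(\cdot,a)-f(\cdot,a')\in2\operatorname{conv}(\mathcal T_{n'}).$$

Let $\phi(u)=\min\{1,\max\{0,1-u/\rho\}\}$ and $\mathcal G=\{\phi\circ g:g\in2\operatorname{conv}(\mathcal T_{n'})\}$. We bound the empirical Rademacher complexity of $\mathcal G$ on any sample in two ways.

First, the contraction lemma and the VC bound of Section 3.2, with the bounds of Dudley and Haussler, give $\widehat{\mathfrak R}_S(\mathcal G)\lesssim\sqrt{n/(\rho^2m)}$.

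Second, $\phi$ is monotone and $1/\rho$-Lipschitz, so $\operatorname{fat}(\mathcal G,t)\le V(n',t\rho/2)$. For $0<t\le1$, replacing $(n,\rho)$ by $(n',t\rho/2)$ multiplies each of $L$, $\Delta$, and $\Delta+\log L$ by at most $O(\log(2/t))$. Theorem 1 therefore gives

$$\operatorname{fat}(\mathcal G,t)\lesssim W^+t^{-1}\log^d(2/t),$$

with $W^+$ evaluated at $(n,\rho)$. By (F1) and Dudley's integral,

$$\widehat{\mathfrak R}_S(\mathcal G)\lesssim\sqrt{\frac{W^+}m}\int_0^1t^{-1/2}\log^{(d+1)/2}(2/t)\,dt\lesssim\sqrt{\frac{W^+}m}.$$

Together, the two estimates give $\widehat{\mathfrak R}_S(\mathcal G)\lesssim\sqrt{\Gamma^+(n,\rho)/m}$.

Finally,

$$\phi(\rho_f(x,y))=\max_{a\ne a'}1_{y=a}\,\phi\big(f(x,a)-f(x,a')\big).$$

The Rademacher complexity of a pointwise maximum is at most the sum of the complexities [Mohri et al., 2012, Lemma 8.1], and multiplication by a fixed indicator does not increase it. The loss family thus has complexity $O(c^2\sqrt{\Gamma^+(n,\rho)/m})$.

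Since $1_{u\le0}\le\phi(u)\le1_{u\le\rho}$, the standard Rademacher bound proves (i) for a fixed $n$. Apply it with failure probability $2^{-n}\delta$ and take a union bound over $n$. The additional term $O(\sqrt{n/m})$ is absorbed, because $\Gamma^+(n,\rho)\gtrsim n$. ∎

### C.2 Lower bound

Take $N=V(n,2\rho)\gtrsim\Gamma(n,2\rho)\asymp\Gamma(n,\rho)$ points that are $2\rho$-shattered. Draw $x$ uniformly from them, and draw $y$ independently and uniformly from $\{1,2\}$. Let $X_x$ be the number of sample points $(x,1)$ minus the number of sample points $(x,2)$.

Choose $g=\sum_t\alpha_tg_t\in\operatorname{conv}(\mathcal T_n)$ that has absolute value at least $2\rho$ at all $N$ points and agrees in sign with each nonzero $X_x$. Let $h_t$ assign probabilities $(1+g_t)/2$ and $(1-g_t)/2$ to classes 1 and 2, and zero to the others. Then $f=\sum_t\alpha_th_t$ lies in $\mathcal F_n$, has $R(f)=1/2$, and satisfies

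$$R(f)-\widehat R_{S,\rho}(f)=\frac{Y}{2m},\qquad Y=\sum_x|X_x|.$$

We have $\mathbb EX_x^2=m/N$ and $\mathbb EX_x^4\le m/N+3(m/N)^2$. Hölder's inequality gives $\mathbb E|X_x|\ge(\mathbb EX_x^2)^{3/2}/(\mathbb EX_x^4)^{1/2}$, so

$$\mathbb EY\ge\tfrac12\min\{m,\sqrt{Nm}\}.$$

Also, $Y\le m$ and the Cauchy–Schwarz inequality give $\mathbb EY^2\le\min\{m^2,Nm\}$. By the Paley–Zygmund inequality, $Y\ge\frac14\min\{m,\sqrt{Nm}\}$ with probability at least $1/16$. This proves (ii). ∎
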